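# Counting corners: a short consistency proof for local linear regression with forest weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The SILO estimator of Bloniarz, Wu, Yu and Talwalkar fits a linear model at prediction time, using weights supplied by a random forest. We give a short, self-contained proof of their pointwise consistency theorem under their assumptions: uniform covariates in fixed dimension, finite-variance noise, splits independent of the training sample, subsampling without replacement, and leaves whose sample sizes diverge while the variation of the regression function on them vanishes. The proof rests on one observation: an affine function is at least half as large throughout some corner of a box as it is at any point of the box. Stability of the local fit therefore reduces to counting the training points in the corners of each leaf. The argument allows any number of trees, and it covers the distributed estimator when the same assumptions hold for the pooled forest.

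## 1 INTRODUCTION

A random forest [1] predicts by averaging the responses of training points that share leaves with the test point, and so it defines a data-driven notion of neighborhood [2]. Bloniarz, Wu, Yu and Talwalkar [3] proposed replacing this average by a weighted linear fit. Their main theorem states that the resulting estimator, SILO, is consistent at every point.

For a weighted average, consistency is immediate once the weights are small and sit on points with nearly the right mean response. A linear fit is harder, because it can extrapolate. Its effective weights may be negative, and they involve the inverse of a matrix that degenerates as the leaves shrink. Moreover, a forest has no single bandwidth by which to normalize this matrix. Its leaves have different shapes, they may remain wide in irrelevant directions, and the test point may lie on their boundaries.

In this work, we avoid estimating the matrix. We show that an affine function cannot be large at the test point while being small on its weighted neighbors, provided that the corners of the leaves contain their share of the data. This statement has no scale, so it can be checked in one leaf and averaged over the forest.

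Our contributions are the following:

- We prove Theorem 1 of [3] under its original assumptions, using the triangle inequality, the variance of a binomial count, and the Cauchy–Schwarz and Markov inequalities. No entry or eigenvalue of a matrix is estimated.
- We place no restriction on the number of trees or on the shapes of the rectangular leaves.
- We deduce consistency of distributed SILO for any number of workers, when the pooled forest satisfies the same assumptions.

## 2 LOCAL MODELS WITH FOREST WEIGHTS

Throughout, the dimension $p$ and the test point $\mathbf x\in[0,1]^p$ are fixed, and the training sample is $\{(y_i,\mathbf x_i)\}_{i=1}^n$. The forest may change with $n$, and limits are taken as $n\to\infty$.

### 2.1 The weights

The forest has $K$ trees. Tree $j$ partitions $[0,1]^p$ into axis-parallel boxes and uses a subsample $S_j\subseteq\{1,\dots,n\}$, which may be the whole sample. Let $R_j$ be the closure of its leaf containing $\mathbf x$, and let $I_j$ be the set of $i\in S_j$ for which $\mathbf x_i$ falls in that leaf. Put $N_j=|I_j|$ and $k=\min_j N_j$. When $k\ge1$, the forest weights are

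$$
w_i=\frac1K\sum_{j=1}^K\frac{\mathbb 1\{i\in I_j\}}{N_j},
\qquad\text{so that}\qquad
\sum_i w_i=1,\quad 0\le w_i\le \frac1k. \tag{1}
$$

### 2.2 The linear fit

For $\mathbf z\in\mathbb R^p$, let $\mathbf U(\mathbf z)=(1,z_1,\dots,z_p)^T$. Write $\mathbf u_i=\mathbf U(\mathbf x_i-\mathbf x)$, $\mathbf e=\mathbf U(\mathbf 0)$ and $\boldsymbol\Sigma=\sum_i w_i\mathbf u_i\mathbf u_i^T$. The SILO prediction $\hat g(\mathbf x)$ is the intercept $\mathbf e^T\boldsymbol\beta$ of the vector $\boldsymbol\beta$ minimizing $\sum_i w_i(y_i-\boldsymbol\beta^T\mathbf u_i)^2$. If $k=0$ or $\boldsymbol\Sigma$ is singular, it may be defined arbitrarily.

When $\boldsymbol\Sigma$ is invertible, define the affine function $h(\mathbf z)=\mathbf e^T\boldsymbol\Sigma^{-1}\mathbf U(\mathbf z-\mathbf x)$. Then

$$
\hat g(\mathbf x)=\sum_i w_ih(\mathbf x_i)\,y_i,\qquad
\sum_i w_ih(\mathbf x_i)=1,\qquad
\sum_i w_ih(\mathbf x_i)^2=h(\mathbf x). \tag{2}
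$$

The first identity is the solution of the normal equations. Since $\mathbf u_i^T\mathbf e=1$, the second sum equals $\mathbf e^T\boldsymbol\Sigma^{-1}\boldsymbol\Sigma\,\mathbf e=1$. The third sum equals $\mathbf e^T\boldsymbol\Sigma^{-1}\boldsymbol\Sigma\,\boldsymbol\Sigma^{-1}\mathbf e=h(\mathbf x)$.

These identities, and the practice of bounding bias and variance through the effective weights $w_ih(\mathbf x_i)$, are classical in local polynomial regression [4], [5]. The quantity $1/h(\mathbf x)$ is a value of the Christoffel function of the weights; see [6] for its role in pointwise density estimation.

## 3 CONSISTENCY BY COUNTING CORNERS

The closest earlier work is the original proof, given in the supplement to [3]. According to the main text of [3], that proof explicitly calculates the first row of $\boldsymbol\Sigma^{-1}$, which is related to the displacement of $\mathbf x$ from the weighted mean of its neighbors. We have not been able to consult the supplement, so our comparison with it rests on this description.

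Later work treats related estimators. Friedberg et al. [7] prove a central limit theorem for a ridge-penalized version, under smoothness conditions and regularity conditions on the trees. Qiu, Yu and Zhu [8] extend the method and its consistency to responses in metric spaces. Zhang, Ji and Bradic [9] obtain rates for polynomial fits within the leaves of trees grown by a balanced splitting rule. Bladt and Lemvig [10] give elementary consistency proofs for honest forests that predict by local averages, where extrapolation does not arise.

The ideas behind our argument also have precedents. Lemma 1 below is an elementary, degree-one relative of the Remez inequality on convex bodies of Brudnyi and Ganzburg [11]. Bounding a quadratic form from below by counting its large terms is the small-ball method of Koltchinskii and Mendelson [12], which Storn [13] applies to polynomials sampled on a cell. Dobriban et al. [14] use points in prescribed parts of a cell to certify a stable polynomial fit. We use none of these results. What we add is that the $2^p$ corners of a leaf serve for all affine functions at once, and that the resulting inequality can be averaged over unrelated leaves.

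### 3.1 Assumptions and statement

We restate the five assumptions of [3] in the notation above.

**Assumption 1.** *The pairs $(y_i,\mathbf x_i)$ are i.i.d., with $\mathbf x_i$ uniform on $[0,1]^p$ and $y_i=g(\mathbf x_i)+\omega(\mathbf x_i)\epsilon_i$. Here $g$ is continuous, $\omega$ is bounded, and $\epsilon_i$ is independent of $\mathbf x_i$ with mean zero and finite variance.*

We write $\sigma^2=\sup_{\mathbf z}\omega(\mathbf z)^2\,E\epsilon_1^2$.

**Assumption 2.** *The splits are determined by data independent of the training sample.*

As usual, the forest's own randomization, including the choice of the index sets $S_j$, is external to the data. Thus the splits and index sets, which together we call *the forest*, are independent of the training sample.

**Assumption 3.** *The smallest number of training points in any leaf of any tree tends to infinity.*

We use only the consequence that $k\to\infty$ in probability.

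**Assumption 4.** *At each test point $\mathbf x$,*

$$
\delta:=\max_j\max_{i\in I_j}|g(\mathbf x_i)-g(\mathbf x)|\xrightarrow{p}0 .
$$

**Assumption 5.** *Each tree subsamples without replacement, so the points within a leaf are weighted equally, as in (1).*

**Theorem 1** (Bloniarz, Wu, Yu and Talwalkar). *Under Assumptions 1–5, for every $\mathbf x\in[0,1]^p$ and any sequence of forest sizes $K=K_n$,*

$$
\hat g(\mathbf x)-g(\mathbf x)\xrightarrow{p}0 .
$$

### 3.2 Proof

For each of the $2^p$ vertices $\mathbf v$ of $R_j$, define the *corner*

$$
Q_{j\mathbf v}=\left\{\tfrac34\mathbf v+\tfrac14\mathbf z:\ \mathbf z\in R_j\right\}.
$$

This is a box inside $R_j$ with $4^{-p}$ times its volume. Let $\pi_{j\mathbf v}$ be the fraction of the points $\mathbf x_i$, $i\in I_j$, that lie in $Q_{j\mathbf v}$, with $\pi_{j\mathbf v}=0$ if $N_j=0$. Set

$$
m_j=\min_{\mathbf v}\pi_{j\mathbf v},\qquad m=\frac1K\sum_{j=1}^K m_j .
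$$

**Lemma 1.** *If $k\ge1$, then every affine function $f$ satisfies*

$$
\sum_i w_if(\mathbf x_i)^2\ \ge\ \frac m4\,f(\mathbf x)^2 .
$$

*Proof.* Fix $j$. The convex function $|f|$ attains its maximum $M$ over $R_j$ at a vertex $\mathbf v$, and $M\ge|f(\mathbf x)|$ because $\mathbf x\in R_j$. For every $\mathbf z\in R_j$,

$$
\left|f\!\left(\tfrac34\mathbf v+\tfrac14\mathbf z\right)\right|
=\left|\tfrac34f(\mathbf v)+\tfrac14f(\mathbf z)\right|
\ge\tfrac34M-\tfrac14M\ge\tfrac12|f(\mathbf x)| .
$$

So $f^2\ge f(\mathbf x)^2/4$ on $Q_{j\mathbf v}$, which gives $N_j^{-1}\sum_{i\in I_j}f(\mathbf x_i)^2\ge m_jf(\mathbf x)^2/4$. Now average over $j$. ∎

**Lemma 2.** *Under Assumptions 1–3 and 5, $m\xrightarrow{p}4^{-p}$.*

*Proof.* Fix $j$, and condition on the forest and on $I_j$. If $N_j\ge1$, then $R_j$ almost surely has positive volume, and the points $\mathbf x_i$, $i\in I_j$, are i.i.d. uniform on it. Hence $N_j\pi_{j\mathbf v}$ is Binomial$(N_j,4^{-p})$, so $\pi_{j\mathbf v}$ has mean $4^{-p}$ and standard deviation at most $2^{-p}N_j^{-1/2}$. Since

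$$
|m_j-4^{-p}|\le\sum_{\mathbf v}|\pi_{j\mathbf v}-4^{-p}|
$$

and the sum has $2^p$ terms, the conditional mean of $|m_j-4^{-p}|$ is at most $N_j^{-1/2}$. If $N_j=0$, it is at most $1$. Taking expectations, using $N_j\ge k$, and averaging over $j$, we obtain

$$
E|m-4^{-p}|\le E\big[\max(k,1)^{-1/2}\big].
$$

The right side tends to zero by bounded convergence. ∎

*Proof of Theorem 1.* The event $A=\{k>p,\ m>0\}$ has probability tending to one, by Assumption 3 and Lemma 2. Almost surely any $p+1$ of the $\mathbf x_i$ are affinely independent, so $\boldsymbol\Sigma$ is invertible on $A$. On this event, Lemma 1 with $f=h$ and the third identity in (2) give $h(\mathbf x)\ge\frac m4h(\mathbf x)^2$. Therefore

$$
\sum_i w_ih(\mathbf x_i)^2=h(\mathbf x)\le\frac4m . \tag{3}
$$

By the first two identities in (2),

$$
\hat g(\mathbf x)-g(\mathbf x)
=\sum_i w_ih(\mathbf x_i)\big(g(\mathbf x_i)-g(\mathbf x)\big)
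+\sum_i w_ih(\mathbf x_i)\,\omega(\mathbf x_i)\epsilon_i .
$$

Condition on the $\sigma$-field $\mathcal D$ generated by the forest and $\mathbf x_1,\dots,\mathbf x_n$. The first sum is then constant, and by Cauchy–Schwarz, (1) and (3), its square is at most $4\delta^2/m$. The terms of the second sum are independent and centered, so by (1) and (3) its variance is at most $\sigma^2\sum_i w_i^2h(\mathbf x_i)^2\le4\sigma^2/(mk)$. Thus, on $A$,

$$
E\big[(\hat g(\mathbf x)-g(\mathbf x))^2\mid\mathcal D\big]\ \le\ B:=\frac4m\left(\delta^2+\frac{\sigma^2}{k}\right). \tag{4}
$$

Put $B=\infty$ outside $A$. By Lemma 2 and Assumptions 3 and 4, $B\xrightarrow{p}0$. For every $t>0$, the conditional Markov inequality and bounded convergence now give

$$
P\big(|\hat g(\mathbf x)-g(\mathbf x)|>t\big)\le E\min(1,B/t^2)\to0 . \qquad ∎
$$

**Remark 1.** *Lemma 2 treats one tree at a time and combines the trees by linearity of expectation. The trees therefore need not be independent or identically distributed, and no union bound limits their number. Lemma 1 is deterministic and holds for all affine functions simultaneously, which is why it applies to the data-dependent function $h$.*

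## 4 DISTRIBUTED SILO

In Algorithm 1 of [3], the training sample is divided among $W$ workers. Worker $l$ computes weights $w_i^{(l)}$ from its own forest and reports the sums $\boldsymbol\Sigma_l=\sum_i w_i^{(l)}\mathbf u_i\mathbf u_i^T$ and $\mathbf a_l=\sum_i w_i^{(l)}\mathbf u_iy_i$ over its own points. The prediction is

$$
\hat g_{\mathrm{dist}}(\mathbf x)=\mathbf e^T\Big(\sum_l\boldsymbol\Sigma_l\Big)^{-1}\sum_l\mathbf a_l .
$$

**Corollary 1.** *Suppose that each worker has $K$ trees, that indices are assigned to workers independently of the training sample, and that Assumptions 1–5 hold for the pooled forest of $WK$ trees. Then $\hat g_{\mathrm{dist}}(\mathbf x)-g(\mathbf x)\xrightarrow{p}0$ for every $\mathbf x\in[0,1]^p$ and any sequences $W=W_n$ and $K=K_n$.*

*Proof.* In the pooled forest, each $S_j$ is a subset of one worker's indices, and (1) gives a point held by worker $l$ the weight $w_i^{(l)}/W$. The common factor $1/W$ cancels from the least-squares solution. So $\hat g_{\mathrm{dist}}$ is the SILO estimator of the pooled forest, and Theorem 1 applies. ∎

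## 5 CONCLUSION

Under the assumptions of [3], consistency of SILO follows from a single inequality. The bound (4) is the familiar bound $\delta^2+\sigma^2/k$ for a forest average, multiplied by a factor $4/m$ that converges in probability to $4^{p+1}$. This factor accounts for all the extrapolation done by the linear fit, and it is controlled by counting points in corners.

The factor is exponential in $p$, which is harmless for the fixed-dimension theorem but makes (4) a poor numerical guide in high dimensions. Like [3], we assume that the splits are independent of the training sample. This assumption enters both the binomial count and the centering of the noise, and it would be interesting to know how far it can be relaxed.
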